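# LARC: Look-Ahead Resolution of Conflicts and the Optimal Disagreement Drift in Federated Multi-objective Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

When federated clients reconcile $M$ conflicting objectives locally, small differences between their objectives can send them in different directions. Nourzad et al. (2025) call this *disagreement drift*. They control it by regularizing the Multiple-Gradient Descent Algorithm (MGDA), obtain a bound of order $M^{3/2}$, and ask whether this dependence is tight. We determine how much drift is unavoidable for $L$-smooth objectives when updates follow MGDA to relative accuracy $\varepsilon$. For one step, the optimal sensitivity is $\Theta(\sqrt{\log M}/\varepsilon)$. Over many steps, the best Lipschitz rule for combining the current gradients amplifies disagreement at the exponential rate $\Theta(L\sqrt{\log M}/\varepsilon)$, so no choice of regularizer removes $M$ from the exponent. We then introduce LARC, which compares the objectives at two movable points near the current model. LARC improves every local objective, sends one model per round, and has rate $O(L/\varepsilon)$ for any number of objectives and any dimension. This rate is optimal among all deterministic local solvers, even those with complete knowledge of their objectives.

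## 1 Introduction

Aligning a language model means improving several rewards at once, such as helpfulness and harmlessness. The standard tool is MGDA, which moves along the shortest vector in the convex hull of the objective gradients. In federated training, running MGDA at the server requires information about $M$ gradients from every client. The FIRM algorithm of Nourzad et al. (2025) runs it inside each client instead, and the server only averages models.

This saves communication but creates a stability problem. The MGDA direction is only $1/2$-Hölder continuous (Svaiter, 2018), so nearly identical clients can disagree sharply. FIRM adds a ridge penalty $\beta\|\lambda\|_2^2$ to the MGDA weights, and its analysis contains a drift term proportional to $M^{3/2}/\beta$. Its authors leave the tightness of the dependence on $M$ open. Behind their question lies a more basic one:

*How much must clients disagree if each resolves conflicts on its own, and which local procedure disagrees least?*

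Our **first contribution** answers this for one step. A scale-free entropic rule improves every objective, stays within relative distance $\varepsilon$ of MGDA, and is globally $O(\sqrt{\log M}/\varepsilon)$-Lipschitz. It needs no bound on the gradients and no nondegeneracy condition. No rule does better, up to a constant.

Our **main theoretical contribution** concerns a whole local phase, in which disagreement feeds back through the model. Every accurate Lipschitz rule that sees only the current gradients pays the factor $\sqrt{\log M}/\varepsilon$ in the *exponent* of the drift. Our algorithm, **Look-Ahead Resolution of Conflicts (LARC)**, pays $\sqrt{\log M}$ only as a prefactor. Its prefactor and its exponent are each optimal among deterministic solvers.

| Local solver | One-step sensitivity | Growth rate of drift |
|---|---|---|
| Gradient ascent, one objective | $1$ | $L$ |
| Best Lipschitz gradient rule | $\Theta(\sqrt{\log M}/\varepsilon)$ | $\Theta(L\sqrt{\log M}/\varepsilon)$ |
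| Best deterministic solver (attained by LARC) | $\Theta(\sqrt{\log M}/\varepsilon)$ | $\Theta(L/\varepsilon)$ |

**Other related works.** Appendix A discusses earlier results and credits the ideas we borrow.

## 2 Problem Formulation

**1) Federated Workflow.** Each of $C$ clients holds objectives $\mathbf J=(J^1,\dots,J^M)$ on $\mathbb R^d$, to be maximized. In each round it receives the global model, takes $K$ steps $\theta\leftarrow\theta+\alpha u$, and returns the result for averaging. We call $t=\alpha K$ the local horizon.

**2) Local Objective.** Norms without subscripts are Euclidean, and $\Delta_M$ is the probability simplex. For a tuple of gradients $g=(g_1,\dots,g_M)$, put $\|g\|_\infty=\max_i\|g_i\|$. Let $m(g)$ be the shortest vector in their convex hull, and let $\rho(g)=\|m(g)\|$. Pareto stationarity means $\rho=0$. By minimax duality, $m(g)$ maximizes the $1$-strongly concave function
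$$\Phi_g(u)=\min_i\langle g_i,u\rangle-\tfrac12\|u\|^2,$$
and the maximum is $\rho(g)^2/2$.

**Definition 2.1 (Accuracy).** A direction $u$ is *$\varepsilon$-accurate* for $g$ if $\|u-m(g)\|\le\varepsilon\rho(g)$. It is *$\varepsilon$-certified* if $\Phi_g(u)\ge(1-\varepsilon^2)\rho(g)^2/2$.

By strong concavity, certified directions are accurate. For $L$-smooth objectives and $\alpha\le1/L$, a certified step raises every objective by at least $\alpha(1-\varepsilon^2)\rho^2/2$. Our algorithms are certified, while our lower bounds require only accuracy.

**Definition 2.2 (Solvers and Gradient Rules).** An *$\varepsilon$-accurate solver* assigns to each tuple $\mathbf J$ of $L$-smooth objectives and each starting point a locally absolutely continuous path $(\theta(s))_{s\ge0}$ from that point. Its velocity must be $\varepsilon$-accurate for $\nabla\mathbf J(\theta(s))$ at almost every $s$. An *$\varepsilon$-accurate gradient rule* is a map $g\mapsto u(g)$ with $\varepsilon$-accurate values. If it is locally Lipschitz, it defines the solver $\dot\theta=u(\nabla\mathbf J(\theta))$.

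A solver is deterministic, but it may use memory, unlimited computation and global knowledge of $\mathbf J$.

**3) Performance Metric.** Call $\mathbf J$ and $\tilde{\mathbf J}$ *$\delta$-close* if $\|\nabla\mathbf J(\theta)-\nabla\tilde{\mathbf J}(\theta)\|_\infty\le\delta$ for all $\theta$.

**Definition 2.3 (Drift Amplification).** The amplification of a solver is
$$A(t)=\sup\ \frac L\delta\,\max_{s\le t}\|\theta(s)-\tilde\theta(s)\|.$$
The supremum is over $\delta>0$, common starting points, and $\delta$-close $L$-smooth objectives $\mathbf J,\tilde{\mathbf J}$ with paths $\theta,\tilde\theta$. The *growth rate* is $\limsup_{t\to\infty}t^{-1}\log(1+A(t))$.

Thus $A(t)$ is the best constant in a bound of the form "drift $\le A(t)\,\delta/L$".

## 3 LARC Algorithm

**1) Local Subproblem.** Let $\operatorname{Ent}(\lambda)=-\sum_i\lambda_i\log\lambda_i$, and set
$$h=\frac{\varepsilon^2}{16L},\qquad \tau=\frac{\varepsilon^2}{16\log M},\qquad \varphi_i(x,u)=\frac{J^i(x+hu)-J^i(x)}{h}.$$
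At the model $\theta$, a client solves $\max_{x,u\in\mathbb R^d}\min_{\lambda\in\Delta_M}\mathcal L(x,u,\lambda)$, where
$$\mathcal L=\underbrace{\langle\lambda,\varphi(x,u)\rangle-\tfrac12\|u\|^2}_{\mathcal T_1:\ \text{look-ahead MGDA}}-\underbrace{\frac{2L}{h}\|x-\theta\|^2}_{\mathcal T_2:\ \text{anchor}}-\underbrace{\tau\operatorname{Ent}(\lambda)\|u\|^2}_{\mathcal T_3:\ \text{regularization}}.\tag{1}$$
This function is strongly concave in $(x,u)$ and convex in $\lambda$ (Appendix C.1). Write $U(\mathbf J,\theta)$ for the optimal $u$.

> **Algorithm 1: LARC (one round)**
> 1. The server sends $\theta$ to all clients, and client $c$ sets $\theta_0^c=\theta$.
> 2. For $k=0,\dots,K-1$, client $c$ forms its full or mini-batch objectives $\mathbf J_k^c$ and sets $\theta_{k+1}^c=\theta_k^c+\alpha\,U(\mathbf J_k^c,\theta_k^c)$.
> 3. The server replaces $\theta$ by $\frac1C\sum_c\theta_K^c$.

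**2) Role of the Three Terms.** The term $\mathcal T_1$ replaces directional derivatives by secants, whose curvature in $(x,u)$ is bounded. The term $\mathcal T_2$ lets the base point of the secant move. Up to a constant, the model $\theta$ then enters only through a linear term shared by all objectives, which is why the sensitivity to $\theta$ does not involve $M$. The term $\mathcal T_3$ controls sensitivity to the objectives. It scales with $\|u\|^2$, so it causes no bias at Pareto stationary points.

**3) A Gradient-only Version.** For linear objectives $J^i=\langle g_i,\cdot\rangle$, the optimal $x$ is $\theta$, and (1) reduces to the gradient rule
$$U_0(g)=\frac{\sum_i\lambda_i^*g_i}{1+2\tau\operatorname{Ent}(\lambda^*)},\qquad \lambda^*\in\arg\min_{\lambda\in\Delta_M}\frac{\|\sum_i\lambda_ig_i\|^2}{1+2\tau\operatorname{Ent}(\lambda)}.$$
Like FIRM, this rule computes its weights from the Gram matrix alone.

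## 4 Theoretical Analysis

### 4.1 Theoretical Setup and Assumptions

**Assumption 4.1 (Smoothness).** We have $M\ge2$ and $0<\varepsilon\le1$, and every objective has an $L$-Lipschitz gradient.

The upper bounds need nothing else. For the lower bounds, put $n=\lfloor\log_2M\rfloor$.

**Assumption 4.2 (Lower Bounds Only).** We have $d\ge n+2$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/6$ is a small absolute constant.

Throughout, $c_0>0$ is an absolute constant.

### 4.2 Results and Drift Analysis

**Theorem 4.3 (LARC and Its Optimality).**

(a) The direction $U(\mathbf J,\theta)$ is $\varepsilon$-certified for $\nabla\mathbf J(\theta)$. For $\delta$-close objectives,
$$\|U(\mathbf J,\theta)-U(\tilde{\mathbf J},\tilde\theta)\|\le\frac{12}{\varepsilon}\Big(L\|\theta-\tilde\theta\|+\sqrt{\log M}\,\delta\Big).\tag{2}$$
If two clients have $\delta$-close objectives at each step, then for all $\alpha$ and $K$,
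$$\|\theta_K^c-\theta_K^{c'}\|\le\frac{\delta\sqrt{\log M}}{L}\Big(e^{12L\alpha K/\varepsilon}-1\Big).$$
Likewise, the solver $\dot\theta=U(\mathbf J,\theta)$ has $A(t)\le\sqrt{\log M}\,(e^{12Lt/\varepsilon}-1)$.

(b) Every $\varepsilon$-accurate solver satisfies, for all $t>0$,
$$A(t)\ge\max\Big\{\frac{Lt\sqrt n}{16\varepsilon},\ e^{c_0Lt/\varepsilon}-1\Big\}.$$

**Proof:** See Appendices C.1 and C.4.

The next theorem shows that redesigning the regularizer cannot match LARC.

**Theorem 4.4 (Barrier for Gradient Rules).** Every locally Lipschitz $\varepsilon$-accurate gradient rule satisfies, for all $t>0$,
$$A(t)\ge\exp\big(c_0Lt\sqrt{\log M}/\varepsilon\big)-1.$$
The rule $U_0$ satisfies $A(t)\le\exp(12Lt\sqrt{\log M}/\varepsilon)-1$.

**Proof:** See Appendix C.3.

The iterates of such a rule converge to its path as $\alpha\to0$ with $\alpha K=t$. The lower bound therefore applies to any $K$-step estimate that holds for all small step sizes. Both theorems build on a one-step result.

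**Theorem 4.5 (One-step Disagreement).** Measure inputs in $\|\cdot\|_\infty$.

(a) The rule $U_0$ is $\varepsilon$-certified and $12\sqrt{\log M}/\varepsilon$-Lipschitz.

(b) Every $\varepsilon$-accurate gradient rule has Lipschitz constant at least $\sqrt n/(16\varepsilon)$.

(c) Let $\kappa>0$. Every map satisfying $\min_i\langle g_i,u(g)\rangle\ge\kappa\rho(g)^2$, whether or not it is close to MGDA, has Lipschitz constant at least $\kappa\sqrt n/4$.

(d) Suppose two clients each average $B\ge2$ independent samples from the same distribution, with $\mathbb E\|\hat g-\mathbb E\hat g\|_\infty^2\le\sigma^2$. Over $\varepsilon$-accurate gradient rules, the smallest worst-case expected distance between their directions is
$$\Theta\Big(\frac{\sigma\sqrt{\log M}}{\varepsilon\sqrt B}\Big).$$

**Proof:** See Appendix C.2.

**Comparing to Nourzad et al. (2025).** For gradients of norm at most $R$, their stability lemma gives $\|\lambda-\lambda'\|_2\le(4RM/\beta)\|g-g'\|_\infty$. The resulting Lipschitz bound for the direction is $1+4R^2M^{3/2}/\beta$, and the $M^{3/2}$ in their convergence theorem arises in the same way. Theorem 4.5 shows that the intrinsic dependence of the disagreement is $\sqrt{\log M}$, with no dependence on $R$.

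**Remark 4.6 (The Barrier Applies to FIRM).** The proof of Theorem 4.4 uses accuracy only in the form $\|u-m\|\le\varepsilon$. FIRM minimizes $\|\sum_i\lambda_ig_i\|^2+\beta\|\lambda\|_2^2$, so its direction satisfies $\|u-m\|^2\le\|u\|^2-\rho^2\le\beta$. For $\beta\le\varepsilon_0^2$, its growth rate is therefore at least $c_0L\sqrt{(\log M)/\beta}$.

**Proof Sketch.** The upper bounds follow by comparing two saddle points of (1). For the lower bounds, $2^n$ objectives encode $n$ separate two-way conflicts. A gradient rule must spread its tolerance over all of them, so it resolves some conflict to accuracy about $\varepsilon/\sqrt n$. We freeze the other conflicts and drive this one around a loop lasting $O(\varepsilon/(L\sqrt n))$. Each loop multiplies the drift by a constant larger than one.

**Why do general solvers need another argument?** A general solver can detect which conflict is moving and spend its whole tolerance there. We therefore build two objectives that stretch and fold parameter space once every $O(\varepsilon/L)$ units of time. The folding survives every permitted perturbation of the velocity.

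## 5 Conclusion

Resolving conflicts locally costs a factor $\Theta(\sqrt{\log M}/\varepsilon)$ in one-step sensitivity. Gradient rules pay this factor again in the exponent of the drift, whereas LARC attains the optimal rate $\Theta(L/\varepsilon)$. LARC needs a smoothness bound and repeated local evaluations of the objectives, and our analysis assumes that (1) is solved exactly. The exponential lower bounds concern worst-case smooth objectives and do not cover clients that share a random seed. That case, and an empirical study of (1), remain open.

## Impact Statement

This work is theoretical. It limits how far small differences between clients can move their models, and it makes no claim about the quality of the rewards being optimized.

## References

- Askin et al. Federated communication-efficient multi-objective optimization. arXiv:2410.16398, 2024.
- Attouch, Garrigos and Goudou. A dynamic gradient approach to Pareto optimization with nonsmooth convex objective functions. arXiv:1406.1694, 2014.
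- Ballantine. Products of positive definite matrices, I and II. *Pacific J. Math.*, 1967–1968.
- Bonnel, Iusem and Svaiter. Proximal methods in vector optimization. *SIAM J. Optim.*, 2005.
- Chayti, Mirrokni and Jaggi. Geometry-aware multi-objective optimization: Norm-constrained oracles with entropic weight updates. arXiv:2610.13773, 2026.
- Chen, Fernando, Ying and Chen. Three-way trade-off in multi-objective learning. arXiv:2305.20057, 2023.
- Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 2012.
- Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.*, 1969.
- Fliege and Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 2000.
- Huang and Chen. Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412, 2026.
- Mukai. Algorithms for multicriterion optimization. *IEEE Trans. Automat. Control*, 1980.
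- Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- Nourzad, Roknilamouki, Ekici, Liu and Shroff. FIRM: Federated in-client regularized multi-objective alignment for large language models. arXiv:2511.16992, 2025.
- Smale. Differentiable dynamical systems. *Bull. Amer. Math. Soc.*, 1967.
- Svaiter. Hölder continuity of the steepest descent direction for multiobjective optimization. arXiv:1802.01402, 2018.
- Yang et al. Federated multi-objective learning. *NeurIPS*, 2023.

## Appendix A. Related Work

**1) Federated Multi-objective Optimization.** Yang et al. (2023) and Askin et al. (2024) compute objective weights at the server. Nourzad et al. (2025) move this computation to the clients and introduce the drift problem studied here.

**2) Continuity of MGDA.** The direction is due to Mukai (1980), Fliege and Svaiter (2000) and Désidéri (2012). Our certified directions follow the inexactness criterion of Fliege and Svaiter. Attouch et al. (2014) give an example where the exact direction is not Lipschitz, and Svaiter (2018) proves that its Hölder exponent is exactly $1/2$. Chen et al. (2023) study stability and conflict avoidance for stochastic variants. The closest recent result is by Huang and Chen (2026), who prove Lipschitz continuity when the gradients are quantitatively affinely independent. Their constant diverges as independence is lost. These works analyze particular rules, whereas we optimize over rules and solvers.

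**3) Techniques.** Entropic smoothing of a maximum is standard (Nesterov, 2005), and entropic MGDA weights appear in Chayti et al. (2026). Proximal multi-objective steps go back to Bonnel et al. (2005). The term $\mathcal T_2$ is a Moreau regularization, applied here to the base point of a secant. It was motivated by Kirszbraun's theorem, which yields dimension-free Lipschitz approximations of Hölder vector fields but does not supply a local algorithm that is stable in the objectives. Our comparison along cube edges follows Enflo (1969), and our folding construction is a horseshoe in the sense of Smale (1967).

## Appendix B. Helpful Lemmas

Let $e_0,e_1,\dots$ be the standard basis, and write $u_\perp=(u_1,\dots,u_n)$. Let $\operatorname{clip}(x;b)$ be the projection of $x$ onto $[-b,b]$. When a construction has fewer than $M$ objectives, we repeat one of them.

**Lemma B.1 (Cube of Conflicts).** For $a\in\mathbb R^n$ and $b\in(0,\infty)^n$, let $g(a,b)$ consist of the $2^n$ vectors
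$$g_\omega=(1+\langle\omega,a\rangle)e_0-\sum_{j=1}^n\omega_jb_je_j,\qquad\omega\in\{\pm1\}^n.$$
Then $m=m(g(a,b))$ satisfies
$$\|m\|\le1,\qquad 1-\|a\|_1\le m_0\le1,\qquad m_j=\operatorname{clip}(m_0a_j/b_j;\,b_j)\quad(1\le j\le n).$$

*Proof.* The convex hull is obtained by letting $\omega$ range over $[-1,1]^n$. It contains $e_0$, and all its points have $e_0$-coordinate at least $1-\|a\|_1$. The optimality conditions for minimizing $(1+\langle\omega,a\rangle)^2+\sum_j\omega_j^2b_j^2$ are $\omega_j=\operatorname{clip}(-m_0a_j/b_j^2;1)$. Finally, $m_j=-\omega_jb_j$. ∎

For smooth $q:\mathbb R\to\mathbb R$ and $b:\mathbb R\to\mathbb R^2$, consider the planar equation
$$\frac{dz}{dr}=V(r,z):=\frac{b}{\|b\|}\operatorname{clip}\Big(\frac{q-\langle b',z\rangle}{\|b\|};\ \|b\|\Big),\tag{3}$$
with $V=0$ where $b=0$. It will describe MGDA for two objectives at a small scale.

**Lemma B.2 (Folding).** There are smooth functions $q,b$ with a common period $P$, numbers $s_0,\vartheta\in(0,1)$, and an odd function $f$ with $f(s_0)\ge10$ and $f(8)\le-10$, such that the following holds. On $\mathcal R=[-8,8]\times[-\vartheta,\vartheta]$, the time-$P$ map $T$ of (3) satisfies
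$$|T_1(s,s')-f(s)|\le\tfrac12,\qquad |T_2(s,s')|\le\vartheta/2.$$
Moreover, for $r\in[0,P]$, the field $V$ is uniformly Lipschitz in $z$ within distance $1$ of the orbits starting in $\mathcal R$.

*Proof.* We concatenate two kinds of legs.

*Working legs.* On a unit interval, take $q=0$ and $b=\ell(r)e$. Here $e$ is a unit vector, and $\ell>0$ is smooth and constant near both ends. Only $s=\langle e,z\rangle$ changes, and
$$\frac{ds}{dr}=\operatorname{clip}(-\ell's/\ell;\,\ell).$$
This is Lipschitz in $s$. Multiplying $\ell$ by a large constant makes the clip inactive for any given bounded set of starting points. The leg then multiplies $s$ by $\ell(\text{start})/\ell(\text{end})$, which can be any positive number. Two such stretches give any positive definite matrix. Every real matrix with positive determinant is a finite product of positive definite matrices (Ballantine, 1967–1968), so all these matrices are available on bounded sets.

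If instead $\ell$ decreases from $2$ to $1$, the leg gives an odd map $s\mapsto\Gamma(s)$. It satisfies $|\Gamma(s)-s|\le2$ everywhere, and $\Gamma(s)=2s$ for $|s|\le s_0$, for some $s_0\in(0,1)$.

*Connecting legs.* We can change $b$ between any two nonzero values without moving a given bounded set. Use three unit intervals. On the first, hold $b$ fixed and raise $q$ from $0$ to $q_*$. On the third, hold $b$ at its new value and lower $q$ to $0$. Since $b'=0$, these two intervals produce translations, bounded independently of $q_*$.

On the middle interval, keep $q=q_*$ and move $b$ between its two values, adding a bump so that $\int b\,dr$ cancels both translations. The functions $b,b'$ and the orbits are bounded independently of $q_*$. For large $q_*$, the clip is therefore saturated within distance $1$ of the orbits, and $V=b$ there. The total map is the identity.

*Composition.* Let $\gamma=20/s_0$, $\vartheta=1/(3\gamma)$ and $f(s)=\gamma(\Gamma(s)-3s/2)$. Then $f(s_0)=10$ and $f(8)\le-2\gamma$. Apply, in order,
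$$(s,s')\mapsto(s,s+s'),\qquad(s,s')\mapsto(\Gamma(s),s'),\qquad(s,s')\mapsto\big(\gamma(s-\tfrac32s'),\tfrac{\vartheta}{20}s'\big),$$
and close the period with a connecting leg. The result is
$$T(s,s')=\big(f(s)-\tfrac32\gamma s',\ \tfrac{\vartheta}{20}(s+s')\big),$$
which satisfies both bounds. ∎

## Appendix C. Main Proofs

### C.1 Proof of Theorem 4.3(a)

**Concavity.** Write $z=(x,u)$. For $z-\tilde z=(\xi,\upsilon)$, define $\|z-\tilde z\|_*^2=\frac Lh\|\xi\|^2+\frac12\|\upsilon\|^2$. Smoothness gives
$$\langle\nabla\varphi_i(z)-\nabla\varphi_i(\tilde z),z-\tilde z\rangle\le\frac Lh\big(\|\xi+h\upsilon\|^2+\|\xi\|^2\big)\le\frac{3L}h\|\xi\|^2+2Lh\|\upsilon\|^2.$$
Since $Lh\le1/16$, the function $\mathcal L(\cdot,\lambda)$ is $1$-strongly concave in $\|\cdot\|_*$. So is $F=\min_\lambda\mathcal L$. By Pinsker's inequality, $\mathcal L(z,\cdot)$ is $\tau\|u\|^2$-strongly convex in $\|\cdot\|_1$. The minimax theorem gives a saddle point, whose $z$-component is the unique maximizer of $F$.

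**Certification.** Let $g=\nabla\mathbf J(\theta)$ and $\eta=Lh=\tau\log M=\varepsilon^2/16$. We have
$$|\varphi_i(x,u)-\langle g_i,u\rangle|\le L\|x-\theta\|\|u\|+\tfrac\eta2\|u\|^2\le\tfrac{2L}h\|x-\theta\|^2+\eta\|u\|^2.$$
At the maximizer $(x,u)$, it follows that
$$\Phi_g(u)+\eta\|u\|^2\ge F(x,u)\ge F(\theta,m)\ge\big(\tfrac12-\tfrac32\eta\big)\rho^2.$$
The left side is thus nonnegative, and it is at most $\rho\|u\|-(\frac12-\eta)\|u\|^2$. Hence $\|u\|\le16\rho/7$, and
$$\Phi_g(u)\ge(\tfrac12-7\eta)\rho^2\ge(1-\varepsilon^2)\rho^2/2.$$

**Changing the model.** Replacing $\theta$ by $\tilde\theta$ changes $F$ by $\frac{4L}h\langle x,\tilde\theta-\theta\rangle$ plus a constant. By strong concavity, the difference $(\xi,\upsilon)$ of the maximizers satisfies
$$\tfrac Lh\|\xi\|^2+\tfrac12\|\upsilon\|^2\le\tfrac{4L}h\|\xi\|\|\theta-\tilde\theta\|\le\tfrac Lh\|\xi\|^2+\tfrac{4L}h\|\theta-\tilde\theta\|^2.$$
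Therefore $\|\upsilon\|\le\sqrt{8L/h}\,\|\theta-\tilde\theta\|\le(12L/\varepsilon)\|\theta-\tilde\theta\|$.

**Changing the objectives.** Fix $\theta$, and let $(z,\lambda)$ and $(\tilde z,\tilde\lambda)$ be saddle points for $\mathbf J$ and $\tilde{\mathbf J}$. Then
$$\mathcal L(z,\tilde\lambda)-\mathcal L(\tilde z,\lambda)\ge\tfrac12\|z-\tilde z\|_*^2+\tfrac\tau2\|u\|^2\|\lambda-\tilde\lambda\|_1^2,$$
$$\tilde{\mathcal L}(\tilde z,\lambda)-\tilde{\mathcal L}(z,\tilde\lambda)\ge\tfrac12\|z-\tilde z\|_*^2.$$
Put $\psi=\varphi-\tilde\varphi$. Each $J^i-\tilde J^i$ is $\delta$-Lipschitz, so the two left sides add up to
$$\langle\tilde\lambda-\lambda,\psi(z)\rangle+\langle\lambda,\psi(z)-\psi(\tilde z)\rangle\le\delta\|u\|\|\lambda-\tilde\lambda\|_1+\tfrac{2\delta}h\|\xi\|+\delta\|\upsilon\|.$$
Applying Young's inequality to these three terms leaves
$$\tfrac14\|\upsilon\|^2\le\delta^2\Big(\frac1{2\tau}+\frac1{Lh}+1\Big)\le\frac{\delta^2(8\log M+17)}{\varepsilon^2}\le\frac{36\,\delta^2\log M}{\varepsilon^2}.$$
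Together with the previous step, this proves (2).

**Local steps.** By (2), the distance $D_k$ between two clients obeys
$$D_{k+1}\le(1+12\alpha L/\varepsilon)D_k+12\alpha\delta\sqrt{\log M}/\varepsilon,\qquad D_0=0.$$
Summing the geometric series gives the $K$-step bound. Grönwall's inequality gives the bound on $A(t)$. ∎

### C.2 Proof of Theorem 4.5

**(a)** Apply Theorem 4.3(a) to linear objectives.

For (b) and (c) we use one observation. Let $u$ be a function on $\{\pm1\}^n$, and let $s^{(j)}$ denote $s$ with its $j$th sign flipped. For uniform $s$,
$$\sum_j\mathbb E\big[s_j\big(u_j(s)-u_j(s^{(j)})\big)\big]=2\,\mathbb E\langle s,u_\perp(s)\rangle.$$
So if $\langle s,u_\perp(s)\rangle\ge X$ for all $s$, then $u$ changes by at least $2X/n$ along some edge of the cube.

**(b)** Let $w=4\varepsilon/\sqrt n$, and use Lemma B.1 with $b_j=w$ and $a=w^2s$. Then $m_0\ge1-16\varepsilon^2\ge1/2$ and $m_\perp=m_0ws$. Accuracy gives
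$$\langle s,u_\perp\rangle\ge nw/2-\varepsilon\sqrt n=nw/4.$$
Along some edge, $u$ changes by at least $w/2$ while the input changes by $2w^2$. The ratio is at least $1/(4w)=\sqrt n/(16\varepsilon)$.

**(c)** Take $b_j=2/\sqrt n$ and $a=2s/n$. The vector $e_0+\sum_js_je_j/\sqrt n$ has norm $\sqrt2$ and inner product $1$ with every $g_\omega$, so $\rho^2\ge1/2$. The hypothesis gives
$$u_0-\sum_j|a_ju_0-b_ju_j|\ge\kappa/2.$$
In particular $u_0\ge\kappa/2$, and
$$\tfrac2{\sqrt n}\langle s,u_\perp\rangle\ge2u_0-\sum_j|a_ju_0-b_ju_j|\ge\kappa.$$
Along some edge, $u$ changes by at least $\kappa/\sqrt n$ while the input changes by $4/n$.

**(d)** Let $\Lambda=12\sqrt{\log M}/\varepsilon$. Resampling one batch element changes $U_0$ by at most $4\Lambda^2\sigma^2/B^2$ in mean square. By the Efron–Stein inequality, summed over coordinates, the total variance is at most $2\Lambda^2\sigma^2/B$. The expected distance between two independent copies is thus at most $2\Lambda\sigma/\sqrt B$.

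For the lower bound, accuracy is invariant under scaling. Rescaling the construction in (b) therefore gives inputs $g,g'$ at distance $\delta=\sigma/\sqrt B$ whose directions differ by at least $\delta\sqrt n/(16\varepsilon)$. Let each sample be $g+BZ(g'-g)$, with $Z\sim\text{Bernoulli}(1/B)$. Its mean squared deviation is at most $B\delta^2=\sigma^2$. A batch mean equals each of $g$ and $g'$ with probability at least $1/4$. The expected disagreement is therefore at least $\delta\sqrt n/(128\varepsilon)$. ∎

**Consequence for solvers.** On linear objectives, a solver's average velocity over $[0,t]$ is an $\varepsilon$-accurate gradient rule, since balls are convex. Part (b) gives
$$A(t)\ge Lt\sqrt n/(16\varepsilon).\tag{4}$$

**Normalization.** Replacing $\mathbf J(\theta)$ by $\mathbf J(\nu\theta)/\nu$, and $\theta(t)$ by $\theta(\nu t)/\nu$, preserves accuracy and closeness and multiplies $L$ by $\nu$. It therefore suffices to prove each remaining lower bound for $L=L_0$, an absolute constant of our choice.

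### C.3 Proof of Theorem 4.4

The upper bound follows from Theorem 4.5(a) and Grönwall's inequality. For the lower bound, fix a rule $u$ and put $w=100\varepsilon/\sqrt n$.

**Step 1: Selecting one conflict.** Consider the inputs $g(a,b)$ with $0\le a_j\le5w^2$ and $w\le b_j\le2w$. Define the slopes $S_j=u_j/u_0$ and their ideal values $S_j^\circ=\min\{a_j/b_j,b_j\}$. Lemma B.1 gives
$$m_0=1-O(\varepsilon^2),\qquad\|m_\perp\|=O(\varepsilon),\qquad\|m_\perp/m_0-S^\circ\|=O(\varepsilon^3).$$
Since $\|u-m\|\le\varepsilon$, for small $\varepsilon_0$ we obtain
$$u_0\ge\tfrac12,\qquad|S_j|\le1,\qquad\sum_j|S_j-S_j^\circ|\le2\varepsilon\sqrt n=nw/50.$$

Draw the $a_j$ uniformly from $\{0,w^2,4w^2,5w^2\}$ and the $b_j$ uniformly from $[w,2w]$, all independently. By averaging, we can fix an index $j$ and all the other pairs $(a_l,b_l)$ so that $\mathbb E|S_j-S_j^\circ|\le w/50$ over the remaining pair. From now on, $(a,b)$ denotes that pair and $S(a,b)$ its slope. The function $S$ is Lipschitz.

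Let $I(a)=\int_w^{2w}S(a,b)\,db$. For the ideal slope, this integral equals $a\log2$ when $a\le w^2$ and is constant when $a\ge4w^2$. The errors at the four sampled values of $a$ sum to at most $4w^2/50$. Hence
$$[I(w^2)-I(0)]-[I(5w^2)-I(4w^2)]\ge(\log2-0.08)\,w^2>w^2/2.$$
By Fubini's theorem, there are $a_-\in(0,w^2)$ and $a_+=a_-+4w^2$ such that $\partial_aS(a_\pm,b)$ exist for almost every $b$, and
$$G:=\int_w^{2w}\big[\partial_aS(a_-,b)-\partial_aS(a_+,b)\big]\,db\ge\tfrac12.$$

**Step 2: Building fixed objectives.** Choose a smooth loop $p\mapsto(a(p),b(p))$ of period $4w$ that moves monotonically along the sides of the rectangle
$$(a_-,2w)\to(a_-,w)\to(a_+,w)\to(a_+,2w)\to(a_-,2w),$$
with $|a'|+|b'|+w|b''|=O(1)$. Define $Y$ and $Q$ by $Y(0)=Q(0)=0$, $Y'=S(a,b)$ and $Q'=a-bY'$. The function $H(p,y)=Q(p)-b(p)(y-Y(p))$ has
$$\partial_pH=a-b'(y-Y),\qquad\partial_yH=-b.\tag{5}$$

We now modify $H$ away from the graph of $Y$. Since $Y$ is $1$-Lipschitz, mollification gives $\bar Y$ with $|\bar Y-Y|\le w$, $|\bar Y'|\le1$ and $|\bar Y''|=O(1/w)$. Fix a smooth, compactly supported $\chi$ with $\chi(s)=s$ for $|s|\le2$, and set
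$$\bar H(p,y)=H(p,\bar Y(p))-w\,b(p)\,\chi\big((y-\bar Y(p))/w\big).$$
Then $\bar H=H$ wherever $|y-Y(p)|\le w$. The first term has derivative $a-b'(\bar Y-Y)-b\bar Y'$, which is $O(1)$-Lipschitz. All second derivatives of the second term are $O(1)$. These bounds do not involve the Lipschitz constant of the rule.

Write $\theta=(p,y_1,y_2,\dots)$. The objectives
$$J^\omega(\theta)=p+\sum_{l\le n,\ l\ne j}\omega_l(a_lp-b_ly_l)+\omega_j\bar H(p,y_j),\qquad\omega\in\{\pm1\}^n,$$
are $L_0$-smooth for an absolute constant $L_0$.

**Step 3: Amplification.** The gradients depend only on $(p,y_j)$, and near the graph of $Y$ they are inputs from Step 1. There $\dot p\ge1/2$, so we may parametrize paths by $p$. The path from the origin has $y_j=Y(p)$. For the path from $se_j$, with $s>0$ small, (5) shows that $D=y_j-Y$ solves
$$\frac{dD}{dp}=S(a-b'D,b)-S(a,b),\qquad D(0)=s.$$
Because $S$ is Lipschitz, $D$ stays positive and tends to zero uniformly on bounded intervals as $s\to0$. The ratio $D'/D$ is bounded and vanishes where $b'=0$. At almost every other $p$, it tends to $-b'\,\partial_aS(a,b)$. Dominated convergence over $N$ periods gives
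$$\lim_{s\to0}D(4wN)/s=e^{NG}\ge e^{N/2}.$$

The perturbed path reaches $p=4wN$ by time $8wN$. Since $Y$ is $1$-Lipschitz, it is then at distance at least $D(4wN)/\sqrt2$ from the whole unperturbed path.

Give the second client the objectives $\mathbf J(\cdot+se_j)$, which are $L_0s$-close to $\mathbf J$. Its path from the origin is the perturbed path shifted by $-se_j$. Letting $s\to0$ yields
$$1+A(t)\ge e^{N/2}/\sqrt2,\qquad N=\lfloor t/(8w)\rfloor.$$
For $t\ge16w$, this gives $\log(1+A(t))\ge t/(64w)$, as required. For $t<16w$, the quantity $L_0t\sqrt n/\varepsilon$ is bounded by an absolute constant, and the claim follows from (4). ∎

### C.4 Proof of Theorem 4.3(b)

The first bound is (4). For the second, take $q,b$ from Lemma B.2 and let $w=K_0\varepsilon$, where $K_0$ is a large absolute constant. We use coordinates $(p,y)\in\mathbb R\times\mathbb R^2$, and the objectives ignore all others.

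**Step 1: Realizing the fold.** With $Q'=q$ and $\chi$ applied to each coordinate, set
$$J^\pm=p\pm H,\qquad H(p,y)=w^3Q(p/w)-w^2\big\langle b(p/w),\chi(y/w)\big\rangle.$$
These objectives are $L_0$-smooth for an absolute constant $L_0$, and $\|\nabla H\|=O(w)$ everywhere. For small $w$, every $\varepsilon$-accurate path therefore has $\dot p\ge1/2$ and $\|dy/dp\|\le1$.

Put $r=p/w$ and $z=y/w^2$. For bounded $z$ and small $w$, the cutoff is inactive, and
$$\partial_pH=w^2(q-\langle b',z\rangle),\qquad\nabla_yH=-wb.$$
Apply Lemma B.1 with a single conflict in the direction $b/\|b\|$. (When $b=0$, the $y$-component of $m$ is zero.) It shows that every accurate path satisfies
$$\frac{dz}{dr}=V(r,z)+O(w^2+\varepsilon/w).$$
Choosing $K_0$ large and then $\varepsilon_0$ small makes this error as small as we wish. Let $z_k$ be the value of $z$ at $r=kP$. By Grönwall's inequality, $\|z_{k+1}-T(z_k)\|\le\vartheta/2$ whenever $z_k\in\mathcal R$. Thus
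$$z_k\in\mathcal R\quad\Longrightarrow\quad|z_{k+1,1}-f(z_{k,1})|\le1,\quad|z_{k+1,2}|\le\vartheta.\tag{6}$$

**Step 2: A family of clients.** Fix a solver, an integer $N\ge1$ and a horizon $t\ge2wPN$. We may assume $A=A(t)<\infty$. For $\xi\in[-8,8]$, run the solver from the origin on $\mathbf J(\cdot+w^2\xi e_1)$, and shift its path by $w^2\xi e_1$. The result is an accurate path for $\mathbf J$ with $z_0(\xi)=(\xi,0)$. It completes $N$ periods by time $t$.

The objectives for $\xi$ and $\xi'$ are $L_0w^2|\xi-\xi'|$-close. The shifted paths therefore stay within $(A+1)w^2|\xi-\xi'|$ of each other up to time $t$. Since $\|dy/dp\|\le1$, comparing them at equal $p$ instead of equal time costs at most a factor of two:
$$\|z_k(\xi)-z_k(\xi')\|\le2(A+1)|\xi-\xi'|,\qquad k\le N.\tag{7}$$

**Step 3: Counting itineraries.** Let $I_+=[s_0,8]$ and $I_-=[-8,-s_0]$. We claim that for every $\omega\in\{\pm\}^N$, some $\xi$ has $z_{k,1}(\xi)\in I_{\omega_k}$ for all $k=0,\dots,N-1$.

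We construct nested parameter intervals. On the $k$th interval, $z_k$ stays in $\mathcal R$ and its first coordinate has image exactly $I_{\omega_k}$. For $k=0$, take $I_{\omega_0}$. Given the $k$th interval, recall that $f$ is at least $10$ at one endpoint of $I_{\omega_k}$ and at most $-10$ at the other. By (6), the function $z_{k+1,1}$ takes a value at least $9$ and a value at most $-9$, while $|z_{k+1,2}|\le\vartheta$ throughout. It is continuous by (7), so it maps some closed subinterval exactly onto $I_{\omega_{k+1}}$. This proves the claim.

The intervals $I_\pm$ are $2s_0$ apart. By (7), parameters with different itineraries are at least $s_0/(A+1)$ apart. All $2^N$ of them lie in $[-8,8]$, so
$$1+A(t)\ge s_0(2^N-1)/16.$$
Take $N=\lfloor t/(2wP)\rfloor$. This gives $\log(1+A(t))\ge c_0L_0t/\varepsilon$ once $t/\varepsilon$ exceeds an absolute constant. For smaller $t$, the same inequality follows from (4) after decreasing $c_0$. ∎
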